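# An Exponential Sample Complexity Lower Bound for Weakly Acyclic Stochastic Games with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function approximation is meant to make the cost of learning depend on the number of features rather than on the number of states. We show that it cannot do so for stationary equilibria of general-sum stochastic games, even when it does so for every best reply. We work under the assumptions that Gao, Ma, Başar and Birge used to analyze decentralized Q-learning with linear features. The game is weakly acyclic and mixes rapidly, the optimal Q-functions are linear and well separated, and linear Q-learning is stable. We construct games with two agents and two actions that satisfy these assumptions with all parameters polynomial in $n$, so that Q-learning finds any best reply in polynomially many steps. Nevertheless, every algorithm needs $2^{\Omega(n)}$ samples to find an approximate stationary equilibrium. The bound is unconditional. It holds for centralized algorithms with a simulator, for randomized policies, and for equilibrium at a single initial state. We also show that two decentralized Q-learners in a turn-based game without ties need a number of samples at most exponential in the number of features, and polynomial if they share a reward.

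## 1. Introduction.

Stochastic games (Shapley [19]) describe several agents who act in a common, changing environment. A basic question of multi-agent reinforcement learning is how much experience the agents need to reach an equilibrium of a game they do not know. With an infinite horizon and discounted rewards, the usual target is a *Markov perfect equilibrium*: a stationary joint policy in which each agent plays a best reply to the others.

Arslan and Yüksel [1] reduced this problem to a sequence of single-agent problems. In their decentralized Q-learning algorithm, the agents hold their policies fixed during long *exploration phases*, learn their best replies, and then revise with inertia. The process converges in *weakly acyclic* games (Young [24]), in which some sequence of best replies leads from every deterministic joint policy to an equilibrium.

Gao et al. [13] gave a finite-sample analysis of this algorithm. To handle large state spaces, they also introduced a version in which each agent approximates its Q-function with $d$ linear features. Their guarantee for this version has two factors. The length of a phase is polynomial in the mixing time and the parameters of the features. The number of phases grows at least like $|\Pi^i|^L$, where $\Pi^i$ is an agent's set of deterministic policies and $L$ measures the length of best reply paths. The second factor is exponential in the number of states.

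Function approximation thus removes the curse of dimensionality from the inner loop only. One would hope that a sharper analysis, or a better algorithm, removes it from the outer loop too. We prove that no algorithm does.

### 1.1. Contributions.

- We prove an exponential lower bound for every learning algorithm (Theorem 1). The hard games have two agents and two actions, and they satisfy all the standing assumptions of Theorem 3 of [13]. In particular, realizability holds against *every* baseline policy of the other agent, and the stability condition holds under *every* behavior policy. Learning an equilibrium is therefore exponentially harder than learning a best reply.
- We bound the sample complexity of decentralized Q-learning in two-agent turn-based games, independently of the number of states (Theorem 2). The bound is exponential in $d$, so the algorithm is optimal up to a polynomial in the exponent. It is polynomial when the agents share a reward. Hence the barrier comes from conflicting interests.
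- We show how to embed an arbitrary network of Boolean tables in the best replies of a game while the Q-functions stay exactly linear in features that do not depend on the tables.

### 1.2. Related Work.

#### 1.2.1. Linear Realizability.

A linear optimal Q-function does not by itself make a single-agent problem tractable. Exponential lower bounds are due to Weisz et al. [22, 23] and Wang et al. [21], following Du et al. [11]. We borrow from this work the use of nearly orthogonal feature vectors. These bounds do not apply here, because the stability condition of Melo et al. [17] makes Q-learning converge at a polynomial rate (Chen et al. [6]).

#### 1.2.2. Function Approximation in Stochastic Games.

Polynomial guarantees with agent-specific features are known for potential games (Ding et al. [10]), for zero-sum games (Chen et al. [5]), and for coarse correlated equilibria of finite-horizon games (Cui et al. [7], Wang et al. [20]). These results rely on stronger structure, such as Bellman completeness. Wang et al. [20] observe that completeness against unrestricted policies makes a game essentially tabular. Our games show that realizability has no such effect. We know of no earlier superpolynomial sample lower bound under the assumptions of [13] for a fixed number of agents and actions.

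#### 1.2.3. Hardness of Equilibria.

Daskalakis et al. [9] and Jin et al. [15] simulated circuits by turn-based stochastic games and proved that stationary equilibria are PPAD-hard. That barrier is computational: their games are small and can be estimated from polynomially many samples. The query lower bounds of Babichenko [2] and Foster et al. [12] are exponential in the number of agents. Those of Liu et al. [16] concern regret against an adversary.

Our reduction starts from the query lower bound for Brouwer fixed points (Hirsch et al. [14], Babichenko [2]). It uses the shifted sampling technique of Daskalakis et al. [8] and Chen et al. [4]. Bernasconi et al. [3] recently used circuits with oracle gates to carry the Brouwer bound over to min-max optimization.

### 1.3. Organization.

Section 2 gives the model, the assumptions, and an auxiliary search problem. Section 3 states and proves the lower bound. Section 4 proves the upper bounds, and Section 5 concludes. The hardness of the auxiliary problem is proved in Appendix A.

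## 2. Preliminaries.

### 2.1. Stochastic games.

We consider two-agent turn-based games with a finite state space $\mathcal S=\mathcal S^0\cup\mathcal S^1\cup\mathcal S^2$, a transition kernel $P$, rewards $r^i(s,a)\in[-1,1]$, and a common discount factor $\gamma$. Agent $i$ has two actions at each state of $\mathcal S^i$ and one action elsewhere. The states of $\mathcal S^0$ are chance states. Duplicating the single actions gives a game in the format of [13].

All policies are stationary. We write $V^i_\pi$ for agent $i$'s value under the joint policy $\pi$. We write $Q^i_{\pi^{-i}}$ and $V^i_{\pi^{-i}}$ for its optimal Q-function and value against the other agent's policy. The *gap* at $s\in\mathcal S^i$ is the absolute difference between the two values $Q^i_{\pi^{-i}}(s,\cdot)$.

**Definition 1.** A possibly randomized joint policy $\pi$ is an *$\varepsilon$-equilibrium at $s_0$* if $V^i_\pi(s_0)\ge V^i_{\pi^{-i}}(s_0)-\varepsilon$ for $i=1,2$. It is a *Markov perfect equilibrium* if it is a $0$-equilibrium at every state.

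**Definition 2.** A *strict best reply path* is a sequence of deterministic joint policies in which, at each step, one agent that is not playing a best reply switches to one. A game is *weakly acyclic* if such a path leads from every deterministic joint policy to a Markov perfect equilibrium.

Fix an experimentation probability $\rho$. For a deterministic policy $\pi^i$, the policy $\bar\pi^i$ follows $\pi^i$ with probability $1-\rho$ and otherwise acts uniformly. This perturbation changes a Bellman backup by at most $\rho/(1-\gamma)$, so

$$\|Q^i_{\bar\pi^{-i}}-Q^i_{\pi^{-i}}\|_\infty\le \rho/(1-\gamma)^2. \tag{1}$$

### 2.2. Linear function approximation.

Agent $i$ has at most $d$ linearly independent features, with $\|\phi^i(s,a^i)\|_2\le1$. The following assumptions are imposed for both agents and for every deterministic joint policy $\pi$.

**Assumption 1 (mixing).** The state chain under $\bar\pi$ is irreducible and aperiodic, with mixing time at most $t_{\rm mix}$.

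**Assumption 2 (realizability).** $Q^i_{\bar\pi^{-i}}=\phi^{i\top}\theta$ for some $\theta$ with $\|\theta\|_2\le R$.

**Assumption 3 (stability).** Under the stationary distribution of $\bar\pi$, every vector $\theta$ satisfies

$$\gamma^2\,\mathbb E\Big[\max_{a}(\phi^i(s,a)^\top\theta)^2\Big]-\mathbb E\big[(\phi^i(s,a^i)^\top\theta)^2\big]\le-\xi\|\theta\|_2^2 .$$

**Assumption 4 (separation).** All gaps of $Q^i_{\pi^{-i}}$ are at least $\zeta>0$, and $\rho\le\xi\zeta(1-\gamma)^2/8$.

These imply Assumptions 1, 2, 4, 5 and 7 of [13], with separation at least $\zeta$. We state the stability condition as in [6], with $\xi>0$ and a negative right-hand side. It makes the solution of the projected Bellman equation unique, and it forces $\xi\le1$.

Under these assumptions, best replies are easy to learn. Suppose that the agents play $\bar\pi$ and run linear Q-learning with constant step size $\eta$, from a parameter of norm at most $R$. Let $\theta$ be as in Assumption 2. Corollary 2.1 and Proposition 3.1 of [6] (see also Lemma 10 of [13]) give

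$$\mathbb E\|\theta_t-\theta\|_2^2\le O\big((R+1)^2\big)\Big[(1-\xi\eta/2)^{t-t_\eta}+\eta t_\eta/\xi\Big]\qquad(t\ge t_\eta).$$

Here $t_\eta=O(t_{\rm mix}\log(1/\eta))$, and $\eta t_\eta/\xi$ must be below an absolute constant. Markov's inequality at radius $\zeta/8$, together with (1), gives the following.

**Lemma 1.** *Under Assumptions 1–4, for every $\delta'\in(0,1)$ there is a step size and a phase length polynomial in $R,t_{\rm mix},1/\xi,1/\zeta,1/\delta'$ with the following property. With probability at least $1-\delta'$, both agents end the phase with $\|\phi^{i\top}\theta_t-Q^i_{\pi^{-i}}\|_\infty\le\zeta/4$.*

### 2.3. Networks of gates.

A *network* has gates $j\in[n_G]$, an arity $m$ and a margin $\delta>0$. Gate $j$ has a table $F_j:\{\pm1\}^m\to\{\pm1\}$ and affine functions $\ell_{j,1},\dots,\ell_{j,m}$ on $\mathbb R^{n_G}$. The absolute values of the coefficients of each $\ell_{j,l}$, including the constant, sum to at most $1$.

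Gate $j$ is *decided* at $x\in[-1,1]^{n_G}$ if $|\ell_{j,l}(x)|\ge\delta$ for all $l$. In that case we put

$$y^j(x)=(\operatorname{sgn}\ell_{j,l}(x))_{l\in[m]},\qquad G_j(x)=F_j(y^j(x)).$$

**Definition 3.** A point $x$ is a *solution* if $|x_j-G_j(x)|\le\delta$ for every gate decided at $x$. The network is *convergent* if all gates are decided at every $x\in\{\pm1\}^{n_G}$, and the iterates of $G$ reach the same fixed point from every such $x$.

**Proposition 1.** *For all large $n$ there are $m=\Theta(n)$, $n_G=O(n^2)$, $\delta=\Theta(1/n)$ and a family of convergent networks that differ only in their tables, with the following property. Any randomized algorithm that finds a solution with probability at least $2/3$ on every member reads $2^{\Omega(n)}$ table entries in the worst case.*

The proof is in Appendix A.

## 3. A lower bound for all learning algorithms.

We give the learner more power than decentralized agents have. It knows the states, rewards, discount factor and features. A *query* names a state and an action, and returns the entire distribution $P(\cdot\mid s,a)$. One query can simulate one step of play, so a lower bound on queries is a lower bound on samples.

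**Theorem 1.** *There are constants $c_1,c_2>0$ such that, for all large $n$ and every $\rho\in[0,n^{-c_1}]$, there is a family of two-agent, two-action, turn-based games with common states, rewards, discount factor and features for which the following hold.*

*(a) Each game is weakly acyclic, has exactly one deterministic Markov perfect equilibrium, and satisfies Assumptions 1–4 with*

$$d,\ R,\ t_{\rm mix},\ 1/\xi,\ 1/\zeta,\ 1/(1-\gamma),\ \log|\mathcal S|\ \le\ n^{c_1}.$$

*(b) Fix any state $s_0$. Any randomized algorithm that outputs an $n^{-c_1}$-equilibrium at $s_0$ with probability at least $2/3$ on every game of the family makes at least $2^{c_2n}$ queries in the worst case.*

**Corollary 1.** *Under the assumptions of Theorem 3 of [13], no algorithm learns a Markov perfect equilibrium with a number of samples polynomial in the parameters listed in (a), even with two agents and two actions.*

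The features will span the constants, so replacing $r^i$ by $(1+r^i)/2$ gives the nonnegative rewards required in [13]. Since only one agent moves at each state, Theorem 1 also covers stationary correlated and coarse correlated equilibria. With $\rho=0$, the linear approximated equilibria of [13] are the deterministic Markov perfect equilibria, so it covers those as well.

### 3.1. Construction of the games.

Fix a network from Proposition 1. Agent 1 holds one bit $x_j$ for each gate. Agent 2 is induced to spell out $y=y^j(x)$ twice: on $m$ input states, and as a path in a binary tree whose leaves hide $F_j$. Agent 1's value at the root then reveals $F_j(y)$. Three devices make this compatible with the assumptions.

- Agent 2 may behave arbitrarily at exponentially many nodes. A toll makes its choices off the path $y$ irrelevant. Agent 1's reward lies above the root, and play moves up the tree as often as down, so a wrong turn also makes all deeper choices irrelevant.
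- The resulting values are supported on a path, and such functions span a space of exponential dimension. We add very small values off the path, which turn them into squared correlations of codewords.
- When agent 1 declines a toll, play is delayed but not stopped. The time spent in the delay yields the stability inequality.

**Parameters.** Put

$$\Delta=(m+2)^{-2},\quad \tau=\Delta^2/100,\quad \gamma=1-\tau,\quad T=\tau^{-2},\quad t_0=(T+2)/\Delta,\quad \sigma=10^{-4}\tau^4/t_0,$$

$$\beta=\gamma(1-\sigma),\quad \beta'=\beta-\beta^{T+1},\quad \lambda=\gamma\beta\beta',\quad \kappa=\frac{\sigma}{1000\,m\,n_G},\quad \omega=\kappa^3,\quad M=\lceil 4m/\omega^2\rceil .$$

An amplitude $A\in(0,1)$ will be fixed in Lemma 3. We assume $\rho\le\tau$. For large $n$,

$$\beta^T\le\gamma^T\le e^{-1/\tau}\le\omega^2,\qquad \lambda\ge1-4\tau,\qquad 100\,\omega^2\le\tau\le\delta/4 .$$

**Transitions.** The game has a sink $*$ and a set of other states called *registers*. It also has a distribution $\nu$ of full support with $\nu(*)=1/2$. A *form* is a linear functional $H(v)=\sum_wH_w\,v(w)$, where $w$ ranges over the registers. It is *admissible* if $|H_w|\le\sigma\nu(w)/4$ for all $w$.

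Each state-action pair has a base transition $P_0(\cdot\mid s,a)$ and an admissible form $H^{s,a}$, called its *tilt*. The kernel is

$$P(\cdot\mid s,a)=(1-\sigma)P_0(\cdot\mid s,a)+\sigma\nu+\gamma^{-1}\sum_wH^{s,a}_w(\mathbf 1_w-\mathbf 1_*).$$

It has total mass one, and admissibility gives

$$P(\cdot\mid s,a)\ge(1-\sigma)P_0(\cdot\mid s,a)+\sigma\nu/2. \tag{2}$$

Unless we say otherwise, rewards and tilts are zero and $P_0$ leads to $*$.

Against a policy $\pi^{-i}$, define the *reduced values* of agent $i$ by

$$q^i(s,a^i)=\mathbb E_{\pi^{-i}}\big[r^i(s,a)+\beta\,(P_0v^i)(s,a)+H^{s,a}(v^i)\big],\qquad v^i(s)=\max_{a^i}q^i(s,a^i). \tag{3}$$

This system is a $\gamma$-contraction in the maximum norm. It has a unique solution, with $\|v^i\|_\infty\le1/\tau$ and $v^i(*)=0$. Substituting into the Bellman equation shows that

$$Q^i_{\pi^{-i}}=q^i+\frac{\gamma\sigma}{1-\gamma}\sum_s\nu(s)v^i(s). \tag{4}$$

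So $q^i$ and $Q^i_{\pi^{-i}}$ differ by a constant and have the same gaps.

**Switches and tests.** There are two chance registers $\mathsf o^1,\mathsf o^2$, and $\mathsf o^i$ pays $1$ to agent $i$. In a form attached to a state of $\mathcal S^i$, a constant $c$ stands for $c\,v(\mathsf o^i)$.

A *switch* of agent $i$ with form $H$ is a state of $\mathcal S^i$ whose two actions have tilts $0$ and $H$. Its reduced value is $H(v^i)^+$, and its gap is $|H(v^i)|$.

A *test* of agent $i$ with form $H$ and height $h>0$ consists of two chance registers $w,w'$ that lead to switches with forms $H+h$ and $H$, respectively. Its *output* is the form $(v(w)-v(w'))/(\beta h)$. At $v^i$, the output equals $\min\{1,(1+H(v^i)/h)^+\}$. If $|H(v^i)|\ge2h$, the output is $\mathbf 1[H(v^i)>0]$ and both gaps are at least $h$.

**A code.** For $B\subseteq[m]$, let $\chi_B(u)=\prod_{l\in B}u_l$. Choose $B_1,\dots,B_M\subseteq[m]$ such that $|M^{-1}\sum_k\chi_{B_k}(z)|\le\omega$ for every $z\in\{\pm1\}^m$ other than the all-ones vector. This is a small-bias set (Naor and Naor [18]). It exists because, by Hoeffding's inequality, random sets fail with probability at most $2^{m+1}e^{-2m}<1$.

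Let $\mathcal B$ consist of the singletons and the sets $B_k\cap[l]$ and $(B_k\triangle B_{k'})\cap[l]$ for $0\le l\le m$. Given $y\in\{\pm1\}^m$ and a string $u$ of length $l\le m$, put

$$g(u)=\frac1M\sum_{k}\chi_{B_k\cap[l]}(u)\,\chi_{B_k\cap[l]}(y).$$

Then $g(u)=1$ if $u$ is a prefix of $y$, and $|g(u)|\le\omega$ otherwise. Hence $g(u)$ lies in the set $\mathcal T$ consisting of $1$ and the multiples of $1/M$ in $[-\omega,\omega]$.

Set $y_{m+1}=1$. For a string $u$ of length at most $m+1$, let $\operatorname{dist}(u)=\sum_{l\le|u|}(1-u_ly_l)/2$. For fixed $u$ and $t$, both $\operatorname{dist}(u)$ and $(g(u)-t)^2$ are linear combinations of the characters $\chi_B(y)$ with $B\in\mathcal B$.

**Value profiles.** For a sequence $(a_l)$, write $\bar a_l=(a_{l-1}+a_{l+1})/2$.

**Lemma 2.** *Let $0\le D\le m+1$. If $a_l\ge\bar a_l-7\tau$ for $0\le l<D$, then*

$$a_l\ge\frac{(D-l)a_{-1}+(l+1)a_D}{D+1}-\frac{\Delta}{50}\qquad(-1\le l\le D).$$

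*If $a_{-1}=1$, $|a_D|\le\tau$, and $|a_l-\bar a_l|\le7\tau$ for $0\le l<D$, then $|a_l-\frac{D-l}{D+1}|\le\Delta/25$ for $-1\le l\le D$.*

*Proof of Lemma 2.* The sequence $a_l+7\tau(l+1)(D-l)$ is concave, and $7\tau(m+2)^2/4\le\Delta/50$. This proves the first claim. Apply it to $a$ and to $-a$ for the second. ∎

For $0\le D\le m+1$, define $\alpha^D=(\alpha_{-1},\dots,\alpha_{m+1})$ as follows. Set $\alpha_{-1}=1$, and set $\alpha_l=0$ if $l>D$ or $l=m+1$. The other entries solve

$$\alpha_l=\lambda p_l(\bar\alpha_l-\tau),\qquad\text{where } p_l=1-\rho/2 \text{ for } l<D \text{ and } p_D=\rho/2. \tag{5}$$

This system is a contraction that preserves $[-1,1]$, so it has a unique solution, with $|\alpha_l|\le1$. We have $|\alpha_D|\le\tau/2$, and $|\alpha_l-\bar\alpha_l|\le6\tau$ for $0\le l<D$. Lemma 2 then gives, for $0\le l\le m$,

$$\Big|\alpha_0-\frac D{D+1}\Big|\le\frac\Delta{25},\qquad \bar\alpha_l\ge2\tau\ \text{ if } l\le D,\qquad \bar\alpha_l\le\tau/2\ \text{ if } l>D. \tag{6}$$

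**The gadget of gate $j$.** Besides $*$, $\mathsf o^1$ and $\mathsf o^2$, the game has a chance state called the *source*, which pays $A$ to agent 1. All other states belong to one gadget per gate. Put

$$h_1=\kappa\delta/4,\qquad h_2=\kappa/(8m),\qquad h_3=\kappa A\Delta/8,\qquad \Gamma=3|\mathcal T|/(\beta\tau).$$

1. *Decision states.* There are two registers $\mathsf d_j,\mathsf d_j'\in\mathcal S^1$ with actions $a=\pm1$. Both have tilt $a\kappa h_3(O_{m+1}-\frac12)$, where $O_{m+1}$ is defined in item 7. At $\mathsf d_j$, agent 2 receives reward $a$. Put $X_j=v(\mathsf d_j)-v(\mathsf d'_j)$.

2. *Labels.* For each $l\in[m]$, agent 2 has a test with form $\kappa\,\ell_{j,l}(X)$, height $h_1$ and output $Y_l$. A state *with label $l$* is a state of $\mathcal S^2$ with actions $b=\pm1$. Its tilt is $-\kappa h_1(1-Y_l)$ for $b=1$ and $-\kappa h_1Y_l$ for $b=-1$.

3. *Inputs.* For each $l\in[m]$, there is a register $\mathsf e_l$ with label $l$, at which agent 1 receives reward $b$.

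4. *Parity tests.* For $B\in\mathcal B$ and $t\in[m]$, agent 1 has a test with height $h_2$, output $O_{B,t}$ and form
$$\frac\kappa m\Big(\sum_{l\in B}\frac{1-v(\mathsf e_l)}2-t+\frac12\Big).$$
Put $\hat\chi_B=1+2\sum_t(-1)^tO_{B,t}$. For a linear combination of the $\chi_B(y)$, the brackets $[\![\cdot]\!]$ denote the form obtained by substituting $\hat\chi_B$ for $\chi_B(y)$.

5. *Tree.* The nodes are the strings $u\in\{\pm1\}^l$ for $0\le l\le m$. The root is a register. A node of length $l<m$ has label $l+1$. At a leaf, chance picks $b=F_j(u)$ with probability $1-\rho/2$, and the opposite sign otherwise. Every node pays $-6\omega^2A$ to agent 1. After the move $b$, the base transition leads with probability $\gamma$ to the checkpoint $\langle u,b\rangle$. With probability $\tau$ it leads to a uniformly random repair switch $(u,b,r,t)$, where $r\in\{-1,0,1\}$ and $t\in\mathcal T$.

6. *Checkpoints.* Given $(u,b)$, let $u^{(-1)}$ be the parent of $u$, let $u^{(0)}=u$, and let $u^{(1)}$ be the child $ub$. The parent of the root is the source, and the children of a leaf are $*$. We set $g=1$ at these two states. To *exit* is to move to $u^{(-1)}$ or $u^{(1)}$ with probability $1/2$ each. The checkpoint $\langle u,b\rangle\in\mathcal S^1$ has two actions. The action *go* exits at once, with tilt $-\beta'A(\tau+2[\![\operatorname{dist}(ub)]\!])$. The action *wait* passes through a private chain of $T$ chance states and then exits.

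7. *Depth tests.* For $k\in[m+1]$, agent 1 has a test with height $h_3$, output $O_k$ and form
$$\kappa\Big(v(\mathrm{root})-A\Big(\frac k{k+1}-\frac\Delta2\Big)\Big).$$
Put $\hat\alpha_l=\alpha^0_l+\sum_k(\alpha^k_l-\alpha^{k-1}_l)O_k$.

8. *Repair switches.* Let $\psi_0(t)=t^2\,\mathbf 1[t\ne1]$ and $\psi_{\pm1}(t)=-\frac12\gamma\beta^{T+2}t^2$. Then $|\psi_r|\le\omega^2$ on $\mathcal T$. The switch $(u,b,r,t)$ belongs to agent 1 and has form
$$\Gamma A\Big(2\omega^2+\psi_r(t)\,\hat\alpha_{|u|+r}-4\omega^2M^2\,[\![(g(u^{(r)})-t)^2]\!]\Big).$$

The tables enter only through the transitions at the leaves.

**The distribution $\nu$.** Call a register *coarse* if it does not belong to a parity test. There are at most $12mn_G$ coarse registers, and $\nu$ spreads mass $1/4$ uniformly over them. The remaining $1/4$ is divided equally among the following blocks, and uniformly within each block: each parity register, the source, each level of each tree, and the set of all states not yet given mass. Thus the source, every register and every tree level has mass at least some $\nu_0=n^{-O(1)}$.

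### 3.2. Proof of Theorem 1.

We first check that the game is well defined. The delicate point is the loop from the root through the depth tests and back into the tree, whose coefficients do not shrink with $A$.

**Lemma 3.** *There is an $A=n^{-O(1)}$, independent of $\rho$ and the tables, for which all tilts are admissible.*

*Proof of Lemma 3.* A coarse register admits coefficients up to $5\kappa$ in absolute value. The forms in items 1, 2, 4 and 7 involve only coarse registers, with coefficients at most $2\kappa$.

In a repair form, the coefficient of a register of a depth test is at most

$$\frac{2\Gamma A\omega^2}{\beta h_3}=\frac{16\,\Gamma\omega^2}{\beta\kappa\Delta}=O\Big(\frac{m\omega}{\tau\kappa\Delta}\Big)=o(\kappa),$$

because $|\mathcal T|\le2\omega M+2$ and $\omega=\kappa^3$.

Every other coefficient in items 6 and 8 is at most $A$ times a fixed polynomial in $n$. Since every register has mass at least $\nu_0$, an inverse polynomial $A$ suffices. ∎

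Define

$$\zeta=\tfrac12\min\{\kappa h_1,\ h_2,\ \kappa h_3,\ \beta'\tau A/2,\ \Gamma A\omega^2\}.$$

The next three lemmas compute best replies. We begin with agent 2.

**Lemma 4.** *Let $\pi^1$ be any policy. Let $x\in[-1,1]^{n_G}$ be within $\delta/4$, in every coordinate, of its mean actions at the states $\mathsf d_j$. Suppose that gate $j$ is decided at $x$. Then all gaps of agent 2 in gadget $j$ are at least $2\zeta$, and its optimal action at each state with label $l$ is $y^j_l(x)$. Moreover, $v^2$ vanishes on the gadget, except possibly at $\mathsf d_j$ and on the tests of agent 2.*

*Proof of Lemma 4.* Every tilt has absolute value at most $\sigma/(8\tau)\le\delta/8$ at $v^2$. Hence $\|X(v^2)-x\|_\infty\le\delta/2$. The form of the $l$th test therefore has sign $y^j_l(x)$ and absolute value at least $2h_1$. So the tilt at a state with label $l$ equals $0$ for $b=y^j_l(x)$ and $-\kappa h_1$ for the other action.

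Now remove $\mathsf d_j$ and agent 2's tests from the gadget. On the remaining states, agent 2 receives no reward. Their base transitions, and agent 1's tilts, involve only these states, the source, $\mathsf o^1$ and $*$. Thus zero solves the corresponding equations of (3), and by contraction it is their only solution. ∎

For a function $v$ on states, write $\bar v(u,b)=\frac12\big(v(u^{(-1)})+v(u^{(1)})\big)$.

**Lemma 5.** *Let $\pi^2$ be any policy, and let $v=v^1$. Then $v$ vanishes on the tests of agent 2, and all tilts at states of $\mathcal S^2$ vanish at $v$.*

*Suppose also that, in gadget $j$, the mean action at each $\mathsf e_l$ is within $1/(2m)$ of $y_l$, for some $y\in\{\pm1\}^m$. Then the following hold in that gadget.*

*(i) The parity tests and repair switches have gaps at least $2\zeta$, and $|\hat\alpha_l(v)|\le1$ for all $l$.*

*(ii) At the checkpoint $\langle u,b\rangle$, the advantage of go over wait is $\beta'\big(\bar v(u,b)-\tau A-2A\operatorname{dist}(ub)\big)$.*

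*(iii) The node values are the unique solution of the system*

$$v(u)=\mathbb E_b\Big[\lambda\big(\bar v(u,b)-\tau A-2A\operatorname{dist}(ub)\big)^++\gamma\beta^{T+2}\,\bar v(u,b)+A\sum_r\psi_r\big(g(u^{(r)})\big)\,\hat\alpha_{|u|+r}\Big], \tag{7}$$

*in which $\hat\alpha$ is regarded as a function of $v(\mathrm{root})$.*

*(iv) If $|v(\mathrm{root})/A-\frac D{D+1}|\le\Delta/4$ for some $D\in\{0,\dots,m+1\}$, then $\hat\alpha=\alpha^D$. In this case the depth tests and decision states have gaps at least $2\zeta$, and the optimal action at $\mathsf d_j$ is $+1$ if and only if $D=m+1$.*

*Proof of Lemma 5.* The two decision states of a gadget differ only in agent 2's reward, so $X(v)=0$. Also $v(\mathsf o^2)=0$. Hence the forms of agent 2's tests vanish at $v$, and so do the values of these tests and the tilts at labeled states. Agent 1's equations on one gadget thus form a closed system, with $v(\mathsf o^1)=1$ and value $A$ at the source.

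The value $v(\mathsf e_l)$ is the mean action at $\mathsf e_l$. So the sum in a parity form is within $1/4$ of $|\{l\in B:y_l=-1\}|$. Each parity form therefore has absolute value at least $2h_2$, and $\hat\chi_B(v)=\chi_B(y)$.

The thresholds of the depth tests increase with $k$, so $1\ge O_1\ge\dots\ge O_{m+1}\ge0$. Thus $\hat\alpha$ is a convex combination of the profiles $\alpha^D$, and $|\hat\alpha_l|\le1$. A repair form is therefore at least $\Gamma A\omega^2$ if $t=g(u^{(r)})$, and at most $-\Gamma A\omega^2$ otherwise. This proves (i).

Waiting has reduced value $\beta^{T+1}\bar v(u,b)$. Going has reduced value $\beta\bar v(u,b)$ plus its tilt. This proves (ii).

For each $(u,b,r)$, exactly one repair switch has positive value. The repair switches therefore contribute $6\omega^2A$ plus the last term of (7) to the value of $u$, and the reward at $u$ cancels the constant. The checkpoint contributes the first two terms of (7). Conversely, any solution of (7) extends to a solution of the closed system by evaluating the tests, switches, chains and checkpoints in turn. That system is a contraction, which proves (iii).

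Consecutive numbers $k/(k+1)$ with $k\le m+1$ differ by at least $\Delta$. Under the hypothesis of (iv), each depth form therefore has absolute value at least $2h_3$, and $O_k=\mathbf 1[D\ge k]$. This proves (iv). ∎

The next lemma is the main step. Whatever agent 2 does in the tree, agent 1's node values depend only on $y$ and one integer.

**Lemma 6.** *Let $\pi^2$ be any deterministic policy, and let agent 2 play $\bar\pi^2$. In gadget $j$, put $y_l=\pi^2(\mathsf e_l)$. Let $D$ be the least $l\le m$ at which the baseline move at the node $y_1\cdots y_l$ differs from $y_{l+1}$, where the baseline move at the leaf $y$ is $F_j(y)$. Put $D=m+1$ if there is no such $l$. Then*

$$v^1(u)=A\,\alpha^D_{|u|}\,g(u)^2\qquad\text{for every node }u, \tag{8}$$

*and all gaps of agent 1 in the gadget are at least $2\zeta$.*

*Proof of Lemma 6.* Lemma 5 applies because $\rho\le1/(2m)$. It suffices to check that (8) solves (7). By (6) and Lemma 5(iv), the root value in (8) gives $\hat\alpha=\alpha^D=:\alpha$. Formula (8) also holds at the source and at $*$, read as levels $-1$ and $m+1$. The terms $r=\pm1$ in (7) therefore cancel the term $\gamma\beta^{T+2}\bar v(u,b)$, for each $b$. For $u$ of length $l$, the right-hand side of (7) becomes

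$$\mathbb E_b\Big[\lambda\big(\bar v(u,b)-\tau A-2A\operatorname{dist}(ub)\big)^+\Big]+A\,\alpha_l\,g(u)^2\,\mathbf 1[g(u)\ne1].$$

Suppose that $u$ is not a prefix of $y$. Then $\operatorname{dist}(ub)\ge1$ and $\bar v(u,b)\le A$, so the first term vanishes. The second term equals the value in (8).

Suppose that $u$ is a prefix of $y$. Then the second term vanishes, and the first equals $A\lambda\Pr[b=y_{l+1}]\,(\bar\alpha_l-\tau)^+$. For $l\le D$, this is $A\alpha_l$ by (5) and (6). For $l>D$, it is $0=A\alpha_l$ by (6), whatever the move at $u$.

This proves (8). By (6) and Lemma 5(ii), every checkpoint has gap at least $\beta'\tau A/2$. Parts (i) and (iv) of Lemma 5 cover the other states. ∎

We now define the features. Let $\mathcal F^1$ consist of $\mathsf o^1$, the source, the inputs, the tree nodes, and the registers of agent 1's tests. Let $\mathcal F^2$ consist of $\mathsf o^2$, the decision states, and the registers of agent 2's tests. The set $\mathcal F^i$ is disjoint from $\mathcal S^i$, and it contains every register read by a tilt of agent $i$.

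Let $U^2$ be the space of functions supported on $\mathcal F^2$. Let $U^1$ be the space of functions supported on $\mathcal F^1$ whose restriction to level $l$ of each tree lies in the span of $\{\chi_B:B\in\mathcal B,\ B\subseteq[l]\}$. Both spaces have polynomial dimension.

For $f\in U^i$, put $q_f(s,a)=f(s)$, with one exception. For $i=1$, at a checkpoint $\langle u,b\rangle$ and at the $t$th state of its chain, put

$$q_f(\text{go})=\beta\bar f(u,b),\qquad q_f(\text{wait})=\beta^{T+1}\bar f(u,b),\qquad q_f(t\text{th state})=\beta^{T+1-t}\bar f(u,b).$$

Let $H_f(s,a)=H^{s,a}(f)$ for $s\in\mathcal S^i$, and let $H_f=0$ elsewhere. Using an orthonormal basis of $U^i$ in $L^2(\nu)$, identify a vector $\theta$ with a pair $(C,f)\in\mathbb R\times U^i$, so that $\|\theta\|_2^2=C^2+\|f\|_\nu^2$. Define $\phi^i$ by

$$\phi^{i\top}\theta=\Lambda^{-1}(C+q_f+H_f),\qquad \Lambda=3\sqrt{|\mathcal B|/\nu_0}.$$

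These features do not depend on the tables.

**Lemma 7.** *The features are linearly independent and have norm at most $1$. Assumption 2 holds with $R=2\Lambda/\tau$. Assumption 3 holds with $\xi=\sigma\tau^2/(50\Lambda^2)$, under every stationary joint policy.*

*Proof of Lemma 7.* The pair $(C,f)$ can be read off from $\phi^{i\top}\theta$ at $*$ and on $\mathcal F^i$, which gives independence. Characters are orthonormal on each tree level, so $\|f\|_\infty\le\sqrt{|\mathcal B|/\nu_0}\,\|f\|_\nu$. Admissibility gives $|H_f|\le\sigma\|f\|_\nu/4$. The bound on the norm follows.

For realizability, fix a perturbed deterministic policy of the other agent, and let $f$ be the restriction of $v^i$ to $\mathcal F^i$. Then $f\in U^i$; for $i=1$ this follows from (8) by expanding $g(u)^2$. Equation (3), with Lemma 5 for $i=1$ and Lemma 4 for $i=2$, gives $q^i=q_f+H_f$. Lemma 4 applies to every gate because the network is convergent. By (4), the Q-function is $C+q_f+H_f$, where $C$ is its value at $*$. Both $|C|$ and $\|f\|_\nu$ are at most $1/\tau$.

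For stability, fix a joint policy with stationary distribution $\mu$. Define the seminorms

$$\|q\|^2=\mathbb E\big[q(s,a^i)^2\big],\qquad \|q\|_{\max}^2=\mathbb E\big[\max_aq(s,a)^2\big].$$

Split $q=C+q_f+H_f$ into $q_1=C\,\mathbf 1[s=*]+q_f$ and $q_2=C\,\mathbf 1[s\ne*]+H_f$.

*Step 1: the sink has most of the mass.* Under $P_0$ and any policy, the lengths of successive tree nodes perform a symmetric random walk until play leaves the tree. The expected number of nodes visited is at most $(m+2)^2/4$, and successive nodes are at most $T+2$ steps apart. Hence the expected time $e(s)$ to reach $*$ from $s$ under $P_0$ is at most $t_0$. Stationarity and (2) give

$$0=\mu(Pe-e)\le-(1-\sigma)(1-\mu(*))+\sigma t_0 .$$

Therefore $1-\mu(*)\le2\sigma t_0$.

*Step 2: the chains compensate for the checkpoints.* The function $q_1$ depends on the action only at checkpoints. Fix a checkpoint $s$, and put $W=\mu(s)\Pr[\text{wait}\mid s]\,q_1(s,\text{go})^2$. By (2), the $t$th state of its chain has mass at least $(1-\sigma)^t\mu(s)\Pr[\text{wait}\mid s]$.

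Put $\iota=1-\gamma^2\ge\tau$. The contribution $Z$ of $s$ and its chain to $\|q_1\|_{\max}^2$ satisfies

$$Z\ge W+W\sum_{t=1}^T(1-\sigma)^t\beta^{2(T-t)}\ge W+W\,\frac{(1-2\sigma T)(1-\gamma^{2T})}{\iota}\ge W\Big(\frac1\iota+\frac12\Big),$$

because $2\sigma T+\gamma^{2T}\le\iota/2$. Their contribution to $\|q_1\|^2$ is at least

$$Z-W\ge\Big(1-\frac{\iota}{1+\iota/2}\Big)Z\ge(\gamma^2+\tau^2/4)\,Z .$$

Every other state contributes equally to the two seminorms. Summing and taking square roots gives $\|q_1\|\ge(\gamma+\tau^2/10)\|q_1\|_{\max}$.

*Step 3: the remainder is small.* Since $\mu(*)\ge1/2$ and $\mu\ge\sigma\nu/2$, we have $\|q_1\|_{\max}^2\ge(C^2+\sigma\|f\|_\nu^2)/2$. By Step 1,

$$\|q_2\|\le\|q_2\|_{\max}\le|C|\sqrt{2\sigma t_0}+\frac\sigma4\|f\|_\nu\le3\sqrt{\sigma t_0}\,\|q_1\|_{\max}=0.03\,\tau^2\|q_1\|_{\max}.$$

The triangle inequality now yields

$$\|q\|-\gamma\|q\|_{\max}\ge0.04\,\tau^2\|q_1\|_{\max},\qquad \|q\|+\gamma\|q\|_{\max}\ge\|q_1\|_{\max}.$$

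Their product gives $\|q\|^2-\gamma^2\|q\|_{\max}^2\ge\sigma\tau^2\|\theta\|_2^2/50$. Dividing by $\Lambda^2$ completes the proof. ∎

It remains to show that any approximate equilibrium solves the network, even one that is randomized and is an equilibrium at only one state. Put $N_0=\sigma\nu_0/(16(m+2))$.

**Lemma 8.** *Let $\pi$ be an $\varepsilon$-equilibrium at some state $s_0$, with $\varepsilon\le N_0\zeta\tau$. Let $x_j$ be the mean action at $\mathsf d_j$. Then $x$ is a solution of the network.*

*Proof of Lemma 8.* Let $N(s)=\sum_t\gamma^t\Pr_\pi[s_t=s]$, for play started at $s_0$. Unrolling the Bellman equation gives

$$V^i_{\pi^{-i}}(s_0)-V^i_\pi(s_0)=\sum_{s\in\mathcal S^i}N(s)\cdot\operatorname{gap}(s)\cdot\Pr[\text{the worse action is played at }s].$$

Consequently,

$$N(s)\ge N_0\ \text{ and }\ \operatorname{gap}(s)\ge\zeta\quad\Longrightarrow\quad\text{the worse action at $s$ has probability at most }\tau. \tag{9}$$

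By (2), every register is occupied at time $1$ with probability at least $\sigma\nu_0/2$, and so has $N\ge N_0$.

Let gate $j$ be decided at $x$, and put $y=y^j(x)$. By Lemma 4 and (9), the mean action at $\mathsf e_l$ is within $2\tau$ of $y_l$. So Lemma 5 applies to $v=v^1$.

Let $S$ be the maximum of $A$ and the numbers $|v(u)|$ over the nodes of the tree. Since $\lambda+\gamma\beta^{T+2}\le1-\tau$, equation (7) gives $|v(u)|\le(1-\tau)S+3\omega^2A$. Hence $S=A$.

Let $u_l=y_1\cdots y_l$ and $a_l=v(u_l)/A$, with $a_{-1}=1$ and $a_{m+1}=0$. Let $p_l$ now denote the probability of the move $y_{l+1}$ at $u_l$. Equation (7) gives

$$\big|a_l-\lambda p_l(\bar a_l-\tau)^+\big|\le4\omega^2\qquad(0\le l\le m). \tag{10}$$

In particular, $a_l\ge-\tau$ for all $l$. Moreover, $|a_l-\bar a_l|\le7\tau$ whenever $p_l\ge1-\tau$.

We show by induction on $L<m$ that $N(u_L)\ge2N_0$ and $p_L\ge1-\tau$. Suppose that both hold for all $l<L$. Lemma 2 gives $a_l\ge\frac{L-l}{L+1}-\Delta/25$ for $-1\le l\le L$, so $\bar a_l\ge2\tau$ for $l<L$. By Lemma 5(ii), go is optimal at $\langle u_l,y_{l+1}\rangle$ with gap at least $\zeta$. This checkpoint has $N\ge\beta\gamma^2N(u_l)\ge N_0$. By (9), agent 1 chooses go there with probability at least $1-\tau$.

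Let $z_l$ be the expectation of $\gamma$ raised to the hitting time of $u_L$ from $u_l$, and put $z_{-1}=0$. Then $z_L=1$. For $0\le l<L$, (2) gives

$$z_l\ge\beta^2\gamma^3\,\bar z_l\ge\bar z_l-7\tau .$$

Lemma 2 gives $z_0\ge1/(2(m+2))$. Since the root is a register, $N(u_L)\ge\gamma(\sigma\nu_0/2)z_0\ge2N_0$. Lemma 4 and (9) then give $p_L\ge1-\tau$, which completes the induction.

If $F_j(y)=1$, then $p_m=1-\rho/2$, and we put $D=m+1$. Otherwise $p_m=\rho/2$, and we put $D=m$. In both cases $|a_D|\le\tau$, by definition or by (10). Lemma 2 gives $|a_0-\frac D{D+1}|\le\Delta/25$. By Lemma 5(iv), the optimal action at $\mathsf d_j$ is $F_j(y)$, with gap at least $\zeta$. Finally, (9) gives $|x_j-G_j(x)|\le2\tau\le\delta$. ∎

We can now complete the proof of Theorem 1. All parameters defined above are polynomial or inverse polynomial in $n$, uniformly in $\rho$, and $\log|\mathcal S|=O(n)$. Choose $c_1$ so large that the bounds in (a) hold and $n^{-c_1}\le\min\{\xi\zeta\tau^2/8,\ N_0\zeta\tau\}$.

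Inequality (2) gives Assumption 1 with $t_{\rm mix}=\lceil3/\sigma\rceil$. Lemma 7 gives Assumptions 2 and 3. By Lemmas 4 and 6, all gaps against perturbed deterministic policies are at least $2\zeta$. By (1), removing the perturbation preserves the optimal actions and leaves gaps at least $\zeta$. This gives Assumption 4, and shows that best replies to deterministic policies are unique.

Let $\pi^1$ be deterministic, with actions $x$ at the states $\mathsf d_j$. By Lemma 4 and its proof, agent 2's best reply depends only on $x$, and it plays $y^j_l(x)$ at every state of gadget $j$ with label $l$. Against this reply, Lemma 6 has $D=m+1$ exactly when $G_j(x)=1$. So agent 1's best reply has actions $G(x)$ at the states $\mathsf d_j$.

Alternating best replies therefore iterate $G$. Since the network is convergent, they reach an equilibrium, and the game is weakly acyclic. Every deterministic Markov perfect equilibrium has $x=G(x)$, so there is only one. This proves (a).

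A query to the game can be answered by reading at most one table entry. By Lemma 8, an algorithm as in (b) finds a solution of the network. Part (b) now follows from Proposition 1. ∎

## 4. Decentralized Q-learning with two agents.

We now analyze Algorithm 2 of [13], with inertia $1/2$ and tolerance $\zeta/2$. During phase $k$, the agents play $\bar\pi_k$ and run linear Q-learning. At the end of the phase, an agent calls a policy *acceptable* if its estimated Q-value is within $\zeta/4$ of the maximum at every state. The agent keeps an acceptable baseline policy. Otherwise, with probability $1/2$, it switches to an acceptable one. It then projects its parameter onto the ball of radius $R$.

**Theorem 2.** *Consider a weakly acyclic two-agent turn-based game that satisfies Assumptions 1–4. Put*

$$L^*=\Big(1+\frac{4R}{\zeta}\Big)^d\ \text{ in general},\qquad L^*=1+\frac{8}{\xi\zeta(1-\gamma)}\ \text{ if } r^1=r^2 .$$

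*For every $\delta'\in(0,1)$, there are $K=O(L^*+\log(1/\delta'))$, a step size, and a phase length polynomial in $K,R,t_{\rm mix},1/\xi,1/\zeta,1/\delta'$, such that $\pi_K$ is a Markov perfect equilibrium with probability at least $1-\delta'$.*

### 4.1. Proof of Theorem 2.

Apply Lemma 1 with failure probability $\delta'/(2K)$ in each phase. In a successful phase, the only acceptable policy is the unique best reply. Outside an event of probability $\delta'/2$, the algorithm therefore agrees with the exact best reply process with inertia.

Consider that process. While neither agent plays a best reply, exactly one of them moves with probability $1/2$ in each phase. Once an agent plays a best reply, there is only one maximal strict best reply path, and the process advances along it with probability $1/2$ in each phase. By weak acyclicity, this path ends at an equilibrium. By a Chernoff bound, it suffices to show that agent 1 moves at most $L^*$ times along it.

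A policy adopted by agent 1 determines the rest of the path, so these policies are distinct. Let $Q_k$ be agent 1's optimal Q-function at its $k$th move. By (1) and Assumptions 2 and 4, there is a $\theta_k$ of norm at most $R$ with

$$\|Q_k-\phi^{1\top}\theta_k\|_\infty\le\xi\zeta/8 .$$

For $k\ne k'$, the optimal actions differ at some state, so $\|Q_k-Q_{k'}\|_\infty\ge\zeta$. Hence $\|\theta_k-\theta_{k'}\|_2\ge\zeta/2$. A comparison of volumes gives the first value of $L^*$.

Now let $r^1=r^2$. Each best reply weakly increases the common value at every state. Since the game is turn-based, it follows that $Q_{k+1}\ge Q_k$ pointwise. Fix one of the stationary distributions in Assumption 3. For every $\theta\ne0$,

$$\mathbb E|\phi^{1\top}\theta|\ge\mathbb E\big[(\phi^{1\top}\theta)^2\big]/\|\theta\|_2\ge\xi\|\theta\|_2 .$$

Therefore

$$\mathbb E[Q_{k+1}-Q_k]=\mathbb E|Q_{k+1}-Q_k|\ge\xi\zeta/2-\xi\zeta/4=\xi\zeta/4 .$$

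Since $|Q_k|\le1/(1-\gamma)$, this gives the second value of $L^*$. ∎

## 5. Conclusions.

Mixing, linear realizability, stability and separation make every best reply learnable from polynomially many samples. They do the same for an equilibrium of a turn-based team of two agents. They do not do so for two agents with different rewards, even in a weakly acyclic game. Communication, a central controller and unlimited computation do not help. A polynomial guarantee for stationary equilibria must therefore assume more than the conditions that make each agent's Q-learning converge.

The lower bound has limits. The effective horizon $1/(1-\gamma)$ grows polynomially with $n$, the accuracy is inverse polynomial, and the games are built for a given small experimentation probability. We have not optimized the polynomials, so the exact exponent of $d$ between Theorems 1 and 2 remains open. The construction also leaves open the cases of zero-sum games and of nonstationary equilibria.

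## Appendix A. Proof of Proposition 1.

We use the following result of Babichenko [2], which extends that of Hirsch et al. [14] to randomized algorithms. Distances are in the maximum norm.

*There are constants $L_0\ge1$, $\epsilon_0\in(0,1)$ and $c_0>0$ such that the following holds for large $n$. Suppose that a randomized algorithm, given query access to any $L_0$-Lipschitz map $f:[0,1]^n\to[0,1]^n$, finds with probability at least $2/3$ a point $w$ with $\|f(w)-w\|_\infty\le\epsilon_0$. Then it makes at least $2^{c_0n}$ queries in the worst case.*

Call such a point *almost fixed*. Our network runs two processes side by side. One pushes a point in the direction of $f$, which forces every solution to reveal an almost fixed point. The other is an exhaustive search, which makes the network convergent.

**The network.** Let $K_0$ be a constant power of two with $K_0\ge(L_0+1)/\epsilon_0$, and put $n'=n\log_2K_0$. Identify $\{\pm1\}^{n'}$ with the grid $\{0,1/K_0,\dots,1-1/K_0\}^n$, and order it cyclically. By Brouwer's theorem, the grid contains an almost fixed point. Choose one and call it $c^*$. Put

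$$k_0=n+n',\qquad J=4k_0+1,\qquad m=k_0K_0,\qquad \delta=\frac1{4K_0(J+1)}.$$

There are *main gates* $j\in[k_0]$ and *vote gates* $(t,j)\in[J]\times[k_0]$. All affine functions of main gate $j$ equal $J^{-1}\sum_tx_{(t,j)}$, and its table returns its first argument.

Write $w_j=(1+x_j)/2$ for the main coordinates, and $w=(w_1,\dots,w_n)$. The vote gates with first index $t$ share the $m$ affine functions

$$w_{j'}-\vartheta_{t,l},\qquad \vartheta_{t,l}=\frac1{K_0}\Big(l-1+\frac t{J+1}\Big),\qquad j'\in[k_0],\ l\in[K_0].$$

Given their signs, let $\hat w_{j'}$ be the fraction of positive signs among the $K_0$ functions of coordinate $j'$. Put $\hat w=(\hat w_1,\dots,\hat w_n)$. Define the *counter reading* $\hat c\in\{\pm1\}^{n'}$ by $\hat c_l=1$ if and only if $\hat w_{n+l}\ge1/2$. The tables of the gates $(t,1),\dots,(t,k_0)$ together return the following vector.

- If $\hat c=c^*$, they return $(1,\dots,1,c^*)$.
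- Otherwise, coordinate $j\le n$ is $1$ if $f_j(\hat w)\ge\hat w_j$ and $-1$ if not. The last $n'$ coordinates are the cyclic successor of $\hat c$.

Only the tables depend on $f$.

**Convergence.** The thresholds $\vartheta_{t,l}$ are at least $4\delta$ from one another and from $0$ and $1$, and $J$ is odd. Hence every gate is decided at every vertex. At a vertex, all $J$ readings agree with the main coordinates.

Two applications of $G$ therefore advance the counter by one, unless it equals $c^*$. In that case they set the main coordinates to $(1,\dots,1,c^*)$. Both the even and the odd iterates eventually have these main coordinates, and from then on the votes are constant too. So the network is convergent.

**Solutions.** Let $x$ be a solution. Each $w_{j'}$ is within $\delta$ of at most one threshold. So at least $3k_0+1$ indices $t$ have all their vote gates decided; call these indices good. If some good index has counter reading $c^*$, then that reading is almost fixed.

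Otherwise we claim that $w$ is almost fixed. Suppose that $f_j(w)-w_j>\epsilon_0$ for some $j\le n$. For a good $t$, we have $\|\hat w-w\|_\infty\le1/K_0$. Hence $f_j(\hat w)>\hat w_j$, and $x_{(t,j)}\ge1-\delta$. It follows that

$$\frac1J\sum_tx_{(t,j)}\ge\frac{(3k_0+1)(1-\delta)-k_0}{J}\ge\delta .$$

So main gate $j$ is decided with value $1$, and $w_j\ge1-\delta/2$. Then $f_j(w)-w_j\le\delta/2<\epsilon_0$, a contradiction. The case $f_j(w)-w_j<-\epsilon_0$ is symmetric.

Thus $w$ or one of the $J$ counter readings is almost fixed.

**Queries.** Suppose that an algorithm finds a solution after reading $q$ table entries. We simulate it with access to $f$. To answer a request for an entry of a vote table, first evaluate $f(\hat c)$. If $\hat c$ is almost fixed, stop and output it. Otherwise $\hat c\ne c^*$, and one more evaluation, at $\hat w$, determines the entry.

When the algorithm returns $x$, test the $J+1$ candidates above. This finds an almost fixed point with probability at least $2/3$, using at most $2q+J+1$ evaluations of $f$. Therefore $q\ge(2^{c_0n}-J-1)/2=2^{\Omega(n)}$. ∎
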